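# Sharp Lipschitz Conditions and the Order of the Two Mappings in a Hybrid Algorithm for a Pair of Quasi-ϕ-Asymptotically Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

The hybrid algorithm of Zhu and Chang applies $T^n$ and then $S^n$ at step $n$, and their convergence theorem assumes that both mappings are uniformly Lipschitz. We show that the two assumptions are not of equal standing. The setting is a uniformly smooth and strictly convex Banach space with the Kadec-Klee property. If the space is uniformly convex, the Lipschitz constants of $T^n$ may be allowed to tend to infinity. In every space of dimension at least two, allowing any unbounded growth for $S^n$ makes the theorem false for some asymptotic constants $k_n$. In dimension one, continuity suffices. In infinite-dimensional Hilbert spaces we find the exact condition relating nonincreasing $k_n$ to nondecreasing submultiplicative bounds on the two Lipschitz constants. We also renorm $\ell_2$, within the same class of spaces, so that neither mapping can be allowed any unbounded growth.

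## 1. Introduction

In what follows, $E$ is a real, uniformly smooth and strictly convex Banach space with the Kadec-Klee property, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. We write
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The fixed point set of a mapping $U$ is $F(U)$, its Lipschitz constant is $\operatorname{Lip}(U)$, and $t_+=\max\{t,0\}$.

Given $\Theta:C\times C\to\mathbb R$, $A:C\to E^*$ and $\psi:C\to\mathbb R$, let $\Omega$ be the set of $u\in C$ that solve the generalized mixed equilibrium problem
$$H(u,y):=\Theta(u,y)+\langle Au,y-u\rangle+\psi(y)-\psi(u)\ge0,\quad\forall y\in C.\tag{1.1}$$
Mappings $S,T:C\to C$ with a common fixed point form a *uniformly quasi-ϕ-asymptotically nonexpansive pair* with constants $k_n\ge1$, $k_n\to1$, if
$$\max\{\phi(q,S^nx),\phi(q,T^nx)\}\le k_n\phi(q,x),\quad\forall n\ge1,\ x\in C,\ q\in F(S)\cap F(T).\tag{1.2}$$
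A single mapping $U$ is *quasi-ϕ-nonexpansive* if $F(U)\ne\emptyset$ and $\phi(q,Ux)\le\phi(q,x)$ for all $x\in C$ and $q\in F(U)$.

In 2003, Nakajo and Takahashi [2] gave a hybrid method for nonexpansive mappings. Kim and Xu [3] adapted it to asymptotically nonexpansive mappings, and Takahashi, Takeuchi and Kubota [4] introduced the shrinking version. In 2011, building on [5, 6], Zhu and Chang [1] approximated a point of $G=F(S)\cap F(T)\cap\Omega$ by
$$\begin{aligned}
&x_1=x_0\in C,\qquad C_0=Q_0=C,\\
&z_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT^nx_n),\\
&y_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JS^nz_n),\qquad u_n=K_{r_n}y_n,\\
&C_n=\{v\in C_{n-1}:\phi(v,z_n)\le\phi(v,x_n)+\xi_n,\ \ \phi(v,u_n)\le\phi(v,x_n)+(1+k_n)(1-\beta_n)\xi_n\},\\
&Q_n=\{v\in Q_{n-1}:\langle x_n-v,Jx_0-Jx_n\rangle\ge0\},\\
&x_{n+1}=\Pi_{C_n\cap Q_n}x_0,\qquad n\ge1.
\end{aligned}\tag{1.3}$$
Here $\xi_n=(k_n-1)\sup_{q\in G}\phi(q,x_n)$, $K_r$ is the resolvent of (1.1), and $\Pi$ denotes the generalized projection. They proved that $x_n\to\Pi_Gx_0$ if both $\operatorname{Lip}(T^n)$ and $\operatorname{Lip}(S^n)$ are bounded. Related theorems assume either this condition, as in [9], or asymptotic regularity, as in [7, 8].

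The hypotheses and the conclusion of [1] are symmetric in $S$ and $T$, but (1.3) is not. We call $T$ the *inner* and $S$ the *outer* mapping, and we ask whether the order matters. More precisely, how fast may $\operatorname{Lip}(T^n)$ and $\operatorname{Lip}(S^n)$ grow?

The order does matter. If $E$ is uniformly convex, some unbounded growth is harmless for the inner mapping (Theorem 3.1). If $\dim E\ge2$, none is harmless for the outer mapping when $\{k_n\}$ is unrestricted (Theorem 3.2). The reason is that the steps of $\{x_n\}$ have summable ϕ-length, whereas $\{z_n\}$ can oscillate within the tolerance $\xi_n$.

In an infinite-dimensional Hilbert space we determine the trade-off exactly (Theorem 3.4). For example, let $a,b\ge0$ and $\gamma>0$. Then (1.3) converges for all data with
$$\operatorname{Lip}(T^n)=O(n^a),\qquad \operatorname{Lip}(S^n)=O(n^b),\qquad k_n=1+n^{-\gamma}$$
if and only if $a\le\frac12$, $b\le\frac12$ and $2b<\gamma$.

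## 2. Preliminaries

The following assumptions are in force throughout.

(B1) $A$ is continuous and monotone, and $\psi$ is convex and lower semicontinuous. The bifunction $\Theta$ satisfies $\Theta(x,x)=0$, $\Theta(x,y)+\Theta(y,x)\le0$ and $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$, and it is convex and lower semicontinuous in its second variable. Thus $H$ has the same four properties.

(B2) $S$ and $T$ are continuous and satisfy (1.2), and $G$ is nonempty and bounded.

(B3) $\alpha_n,\beta_n\in[0,1]$, $\liminf\alpha_n(1-\alpha_n)>0$, $\liminf\beta_n(1-\beta_n)>0$ and $\inf r_n>0$.

(B4) $z_n\in C$ for all $n$. This is needed for $S^nz_n$ to be defined. It is automatic if $C=E$ or if $E$ is a Hilbert space.

**Remark 2.1.** We use these standard facts (see [11–14]).

(i) $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is a homeomorphism for the norm topologies.

(ii) If $a_n\to p$ and $\phi(a_n,b_n)\to0$, then $b_n\to p$. Indeed, $\|Jb_n\|\to\|p\|$ and $\langle p,Jb_n\rangle\to\|p\|^2$, so $Jb_n\to Jp$ by uniform convexity of $E^*$.

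(iii) Put
$$\mu(t)=\inf\{\phi(x,y):\|x\|,\|y\|\le1,\ \|x-y\|\ge t\},\quad 0<t\le1.$$
If $E$ is uniformly convex, then $\mu(t)>0$. If $E$ is 2-uniformly convex, for instance a Hilbert space or $L^q$ with $1<q\le2$, then $\mu(t)\ge c_0t^2$ for some $c_0>0$.

**Lemma 2.2** (see [12, 13]). *For a nonempty closed convex set $D\subset E$, the function $\phi(\cdot,x)$ has a unique minimizer $z=\Pi_Dx$ on $D$. It is characterized by $z\in D$ and $\langle z-v,Jx-Jz\rangle\ge0$ for all $v\in D$. Moreover, $\phi(v,z)+\phi(z,x)\le\phi(v,x)$ for $v\in D$.*

**Lemma 2.3** (see [15]). *For $r>0$ and $x\in E$ there is exactly one $u=K_rx\in C$ with $H(u,y)+r^{-1}\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$. It satisfies $\phi(q,u)+\phi(u,x)\le\phi(q,x)$ for $q\in\Omega$.*

**Definition 2.4.** (1) A *growth sequence* is a nondecreasing sequence $L=\{L_n\}\subset[1,\infty)$ such that $L_{m+n}\le KL_mL_n$ for some constant $K$. The constant sequence is denoted by $\mathbf 1$.

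(2) Let $L,M$ be growth sequences and $k=\{k_n\}$. We say that (1.3) *converges for* $(L,M,k)$ in $E$ if $x_n\to\Pi_Gx_0$ for all data that satisfy (B1)–(B4) with these constants $k_n$ and
$$\operatorname{Lip}(T^n)=O(L_n),\qquad\operatorname{Lip}(S^n)=O(M_n).$$
Otherwise we say that it *fails for* $(L,M,k)$.

Submultiplicativity is a natural requirement, since Lipschitz constants of iterates have it. The next lemma contains the part of the argument of [1] that needs no Lipschitz condition.

**Lemma 2.5.** *The sequence (1.3) is well defined, and $x_{n+1}=\Pi_{C_n}x_0$. The numbers $\Delta_n=\phi(x_n,x_0)$ are bounded and nondecreasing, and*
$$\phi(x_m,x_n)\le\Delta_m-\Delta_n,\quad m\ge n.\tag{2.1}$$
*The sequences $x_n$, $z_n$, $T^nx_n$ and $S^nz_n$ converge strongly to one point $p\in\Omega$. If $Tp=Sp=p$, then $p=\Pi_Gx_0$.*

*Proof.* The inequalities defining $C_n$ are affine in $v$, so $C_n$ is closed and convex. For $q\in G$, convexity of the squared dual norm, (1.2) and Lemma 2.3 give
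$$\phi(q,z_n)\le\phi(q,x_n)+\xi_n,\qquad\phi(q,u_n)\le\phi(q,y_n)\le\phi(q,x_n)+(1+k_n)(1-\beta_n)\xi_n.$$
Hence $G\subset C_n$. Induction and Lemma 2.2 give $C_{n-1}\subset Q_n$, so $x_{n+1}=\Pi_{C_n}x_0$. This yields (2.1), and $\Delta_n\le\phi(q,x_0)$. In particular $\{x_n\}$ is bounded and $\xi_n\to0$.

Let $p=\Pi_{\bigcap C_n}x_0$. A weak cluster point $p'$ of $\{x_n\}$ lies in $\bigcap C_n$ and satisfies $\phi(p',x_0)\le\lim\Delta_n\le\phi(p,x_0)$. Thus $x_n\rightharpoonup p$ and $\Delta_n\to\phi(p,x_0)$. So $\|x_n\|\to\|p\|$, and $x_n\to p$ by the Kadec-Klee property.

Since $x_{n+1}\in C_n$, Remark 2.1(ii) gives $z_n\to p$ and $u_n\to p$. Next,
$$\phi(u_n,y_n)\le\phi(q,x_n)-\phi(q,u_n)+(1+k_n)\xi_n\to0,$$
so $y_n\to p$. Solving (1.3) for $JT^nx_n$ and $JS^nz_n$, and using (B3), we get $T^nx_n\to p$ and $S^nz_n\to p$.

For $y\in C$ we have $H(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\to0$, so $H(y,p)\le0$. With $y_t=ty+(1-t)p$ this gives $0=H(y_t,y_t)\le tH(y_t,y)$. Dividing by $t$ and letting $t\downarrow0$, we obtain $p\in\Omega$. Finally, if $p\in G$, then $p$ minimizes $\phi(\cdot,x_0)$ on $G$, because $G\subset\bigcap C_n$. ∎

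**Remark 2.6.** All our counterexamples have $C=E$, $\Theta=0$, $A=0$, $\psi=0$ and $G=\{0\}$. Then $u_n=y_n$ and $\xi_n=(k_n-1)\|x_n\|^2$. We use the following observations.

(i) If $F(U)=\{0\}$ and $\|Ux\|\le\|x\|$ for all $x$, then $U$ is quasi-ϕ-nonexpansive.

(ii) Taking $\alpha_n=\beta_n=1$ for $n<N$ is consistent with (B3). It gives $C_{N-1}=E$ and $x_N=x_0$. We then say that the algorithm *starts at $N$*.

(iii) If $S=I$, the second inequality in $C_n$ follows from the first, since $\phi(v,y_n)\le\beta_n\phi(v,x_n)+(1-\beta_n)\phi(v,z_n)$.

(iv) For an equivalent norm $|\cdot|$, the radial map $\Psi x=\|x\|x/|x|$, $\Psi0=0$, is a homogeneous bi-Lipschitz bijection with $|\Psi x|=\|x\|$. If $U$ does not increase $|\cdot|$, then $\Psi^{-1}U\Psi$ does not increase $\|\cdot\|$. Conjugation changes the Lipschitz constants of the iterates by at most a fixed factor.

The next lemma constructs a mapping whose $n$th iterate takes a prescribed value at the $n$th point of a sequence.

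**Lemma 2.7.** *Let $\dim E=\infty$, let $\Lambda$ be a growth sequence, and let $N\ge1$. Let $\{a_n\}_{n\ge N}$ and $\{w_n\}_{n\ge N}$ have nonzero limits, with $0<\|w_n\|\le\|a_n\|$. Suppose that, for some $c>0$,*
$$\|a_n-a_m\|\ge c/\Lambda_n\quad(m>n),\qquad\operatorname{dist}(a_n,[0,w_m])\ge c/\Lambda_n\quad(m,n\ge N).\tag{2.2}$$
*Then there is $U:E\to E$ with $F(U)=\{0\}$, $\|Ux\|\le\|x\|$, $\operatorname{Lip}(U^n)=O(\Lambda_n)$, and $U^na_n=w_n$ for $n\ge N$.*

*Proof.* Take a normalized basic sequence and uniformly bounded biorthogonal functionals on $E$. Split the sequence into two infinite sequences $\{e_j\}_{j\ge1}$ and $\{f_n\}_{n\ge N}$. By Remark 2.6(iv), after changing $c$, we may work in the norm
$$|x|=\max\Big\{\tfrac12\|x\|,\ \sup_j|e_j^*(x)|,\ \sup_n|f_n^*(x)|\Big\}.$$
In this norm $|re_j+sf_n|=r$ whenever $0\le s\le r$.

(I) *Coordinates.* For $j\ge1$ let $V_j=\{re_j+sf_n:0\le s\le r,\ n\ge N\}$. Let $V_0$ be the union of the rays from $0$ through the points $a_n$ and $w_n$. If $i,j\ge1$ are distinct and $z\in V_i$, then $\operatorname{dist}(z,V_j)\ge|z|$.

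The unit vectors of $V_0$ form a relatively compact set. Two of them that lie within $1/4$ of different cones $V_i,V_j$ with $i,j\ge1$ are at least $1/4$ apart. Hence only finitely many $V_j$ come within $1/4$ of this set. After discarding the corresponding $e_j$ and renumbering, with the norm unchanged, we have $\operatorname{dist}(z,V_j)\ge|z|/4$ for $z\in V_i$ and $0\le i<j$. Therefore at each $x$ at most one of the functions
$$\rho_j(x)=(|x|-10\operatorname{dist}(x,V_j))_+,\quad j\ge0,$$
is nonzero. Choose $B$ with $Bc\ge2\Lambda_1\sup|a_n|$ and put
$$\sigma_{0,n}(x)=B\Big(\frac c{2\Lambda_n}-|x-a_n|\Big)_+,\qquad\sigma_{j,n}(x)=\frac{\Lambda_{j+1}}{\Lambda_j}\Big(f_n^*(x)-\sup_{m\ne n}|f_m^*(x)|\Big)_+\quad(j\ge1).$$
For fixed $j$ and $x$, at most one $\sigma_{j,n}(x)$ is nonzero. All the functions $\rho_j$ and $\sigma_{j,n}$ have a common Lipschitz constant.

(II) *The mapping.* Give $x$ the label $(j,n,r,s)$, where $r=\rho_j(x)$ and $s=\min\{r,\sigma_{j,n}(x)\}$. Here $j$ and then $n$ are the indices of the nonzero values, chosen arbitrarily if there is no such value. Define $Ux=\Gamma_{j+1,n}(r,s)$, where
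$$\Gamma_{i,n}(r,s)=re_i+sf_n\quad(i\ne n),\qquad\Gamma_{n,n}(r,s)=(r-2s)_+e_n+\min\{(2s-r)_+,|w_n|\}\frac{w_n}{|w_n|}.$$
Since $\Gamma_{i,n}(r,0)=re_i$ for all $i$ and $n$, the arbitrary choices do not matter. Also $|Ux|\le r\le|x|$.

Put $s_i=\min\{r,s\Lambda_i/\Lambda_{j+1}\}$ for $i\ge j+1$. The point $re_i+s_if_n$ has label $(i,n,r,s_{i+1})$. Moreover $U(te_i)=te_{i+1}$ for $t\ge0$, and (2.2) gives $Uw=|w|e_1$ for $w\in[0,w_n]$. Consequently
$$U^mx=\begin{cases}(r-2s_n)_+e_{j+m}+\min\{(2s_n-r)_+,|w_n|\}\,e_{j+m-n},&j<n<j+m,\\ \Gamma_{j+m,n}(r,s_{j+m}),&\text{otherwise.}\end{cases}\tag{2.3}$$
For $x=a_n$ we have $j=0$ and $s_n=r=|a_n|$, so $U^na_n=w_n$. By (2.3), a fixed point lies in two different cones $V_i$, and hence is $0$.

(III) *Lipschitz constants.* For fixed $j$ and $n$, the right side of (2.3) is an $O(\Lambda_m)$-Lipschitz function of $(r,s)$, uniformly in $j$ and $n$. It has norm at most $r$, and it equals $re_{j+m}$ when $s=0$. Let $x'$ have label $(j',n',r',s')$.

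If $j\ne j'$, then $r$ and $r'$ are $O(|x-x'|)$. If $j=j'$ and $n\ne n'$, then $|r-r'|$, $s$ and $s'$ are $O(|x-x'|)$, and we compare both values with the values at $s=0$. If $j=j'$ and $n=n'$, then $|r-r'|$ and $|s-s'|$ are $O(|x-x'|)$. In each case $|U^mx-U^mx'|=O(\Lambda_m)|x-x'|$. ∎

**Lemma 2.8** (Dvoretzky and Milman; see [16]). *Let $Y$ be an infinite-dimensional Banach space, let $F_1,\dots,F_l:Y\to\mathbb R$ be Lipschitz, and let $d\in\mathbb N$ and $\theta>0$. There are a $d$-dimensional subspace of $Y$ and a Euclidean norm $|\cdot|$ on it such that $|v|\le\|v\|\le2|v|$ and each $F_i$ oscillates by at most $\theta$ on the Euclidean unit sphere.*

## 3. Main Results

We begin with sufficient conditions. The comparison of consecutive powers used in the proof is classical (see Schu [10]). Here we keep track of its rate.

**Theorem 3.1.** *Put $\kappa_n=\max\{k_{n-1},k_n\}-1$ for $n\ge2$. Suppose that*

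(i) *$L$ is bounded, or $\sum\mu(c/L_n)=\infty$ for every $c\in(0,1)$;*

(ii) *$M$ is bounded, or $\sum(\mu(c/M_n)-4\kappa_n)_+=\infty$ for every $c\in(0,1)$.*

*Then (1.3) converges for $(L,M,k)$ in $E$.*

*Proof.* Let $p$ be as in Lemma 2.5, and let $R\ge1$ bound the norms of all $x_n$, $z_n$ and all points of $G$. Then $\xi_n\le4R^2(k_n-1)$.

(I) Suppose that $Tp\ne p$. We have $T^nx_n\to p$, whereas $T^nx_{n-1}=T(T^{n-1}x_{n-1})\to Tp$. Hence $\|x_n-x_{n-1}\|\ge c/L_n$ for some $c\in(0,1)$ and all large $n$. Thus $L$ is unbounded, and (2.1) gives
$$R^2\mu\big(c/(RL_n)\big)\le\Delta_n-\Delta_{n-1}.$$
The right side is summable, which contradicts (i).

(II) Suppose that $Sp\ne p$. In the same way, $\|z_n-z_{n-1}\|\ge2c/M_n$ for some $c\in(0,1)$ and all large $n$, and $M$ is unbounded. So $\|x_{n+1}-z_j\|\ge c/M_n$ for some $j\in\{n-1,n\}$. Since $x_{n+1}\in C_j$,
$$R^2\mu\big(c/(RM_n)\big)\le\phi(x_{n+1},z_j)\le\phi(x_{n+1},x_j)+\xi_j\le\Delta_{n+1}-\Delta_{n-1}+4R^2\kappa_n.$$
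This contradicts (ii). Lemma 2.5 completes the proof. ∎

Only the second condition involves $k_n$. The next theorem shows that this difference is present in every space of dimension at least two.

**Theorem 3.2.** *Let $\dim E\ge2$ and let $M$ be an unbounded growth sequence.*

(a) *There is a nonincreasing $k$ such that (1.3) fails for $(\mathbf1,M,k)$.*

(b) *If $M_n/\sqrt n$ is nonincreasing, then (1.3) fails for $(\mathbf 1,M,k)$ whenever $\liminf M_n^2(k_n-1)>0$.*

*In both cases one can take $C=E$, with $T$ the generalized projection onto the unit ball and $S$ quasi-ϕ-nonexpansive.*

*Proof.* The proof has three steps.

(I) *A smooth substitute for $1/M_n$.* Normalize $M_1=1$ and let $N_j=\min\{n:M_n\ge2^j\}$. For a constant $\lambda>0$, put
$$\epsilon(\tau)=\lambda\sum_{j\ge0}2^{-j}\frac{N_j}{N_j+\tau},\quad\tau\ge0.$$
This function decreases strictly to $0$, and $\tau\epsilon(\tau)$ increases. Termwise comparison gives, for $n\ge1$,
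$$\frac\tau{\tau+n}\le\frac{\epsilon(\tau+n)}{\epsilon(\tau)}\le1,\qquad\Big(\frac\tau{\tau+n}\Big)^2\le\frac{\epsilon'(\tau+n)}{\epsilon'(\tau)}\le1.\tag{3.1}$$
The term with $2^{j-1}\le M_n<2^j$ shows that $\epsilon(n)\ge\lambda/(4M_n)$.

Under the hypothesis of (b) we have $M_{N_j}\le\sqrt2\,2^j$. So, if $2^j\le M_n$, then $N_j/n\le(M_{N_j}/M_n)^2\le2\cdot4^j/M_n^2$. Summing separately over $2^j\le M_n$ and $2^j>M_n$, we get $\epsilon(n)\le6\lambda/M_n$.

In case (a), set $\lambda=1$ and $k_n=1+25\epsilon(n)^2$. In case (b), take $\lambda$ small. In either case there is $N$ such that
$$5\epsilon(N)\le\epsilon(0),\qquad5\epsilon(n)\le\sqrt{k_n-1}\quad(n\ge N).\tag{3.2}$$

(II) *A slow twist of the plane.* Define $S_0:\mathbb C\to\mathbb C$ by $S_0x=-x$ for $|x|\le1$, and by
$$S_0\big((1+\epsilon(\tau))e^{i\theta}\big)=-(1+\epsilon(\tau+1))e^{i(\theta+W_1(\tau))},\qquad W_n(\tau):=2\pi\log_2\frac{\epsilon(\tau)}{\epsilon(\tau+n)}.$$
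Extend $S_0$ to $|x|>1+\epsilon(0)$ so that it is constant along rays. Then $|S_0x|\le|x|$ and $F(S_0)=\{0\}$, and the twists telescope:
$$S_0^n\big((1+\epsilon(\tau))e^{i\theta}\big)=(-1)^n(1+\epsilon(\tau+n))e^{i(\theta+W_n(\tau))}.\tag{3.3}$$

Regard $\epsilon(\tau+n)$ and $W_n(\tau)$ as functions of $s=\epsilon(\tau)$. Both tend to $0$ as $s\downarrow0$, and the first is 1-Lipschitz by (3.1). For the second,
$$\frac{\log2}{2\pi}\,\frac{dW_n}{ds}=\frac1{\epsilon(\tau)}-\frac{\epsilon'(\tau+n)}{\epsilon'(\tau)\,\epsilon(\tau+n)}.$$
If $\tau\le n$, the right side has absolute value at most $1/\epsilon(n)+1/\epsilon(2n)\le3/\epsilon(n)$. If $\tau\ge n$, then (3.1) bounds it by $4n/(\tau\epsilon(\tau))\le4/\epsilon(n)$. Hence $\operatorname{Lip}(S_0^n)=O(1/\epsilon(n))=O(M_n)$.

Fix a unit vector $p\in E$. Identify a two-dimensional subspace containing $p$ with $\mathbb C$, so that $p=1$, and let $P$ be a bounded linear projection onto it. For small $c>0$, the norm $|x|=\max\{|Px|_{\mathbb C},c\|x\|\}$ extends the modulus of $\mathbb C$. With $\Psi$ as in Remark 2.6(iv), put $S=\Psi^{-1}S_0P\Psi$. Then $S$ is quasi-ϕ-nonexpansive, $F(S)=\{0\}$ and $\operatorname{Lip}(S^n)=O(M_n)$. Note that $\Psi$ fixes the line $\mathbb Rp$ pointwise.

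Let $Tx=x/\max\{1,\|x\|\}$. By Lemma 2.2 this is the generalized projection onto the unit ball, so it is quasi-ϕ-nonexpansive. It is also idempotent and 2-Lipschitz.

(III) *The iteration.* Start at $N$ from $x_0=(1+\epsilon(0))p$, with $\beta_n=1/2$ for $n\ge N$. We choose $\alpha_n\in[1/5,4/5]$ inductively so that
$$x_n=(1+s_n)p,\qquad5\epsilon(n)\le s_n\le\epsilon(0),\tag{3.4}$$
and so that $C_{n-1}$ is $E$ or a half-space of the form $\{v:\langle v,Jp\rangle\le\text{const}\}$. This holds for $n=N$ by (3.2).

Given (3.4), we have $z_n=(1+\alpha_ns_n)p$, and $\alpha_ns_n=\epsilon(\tau)$ for some $\tau\in[0,n]$. As $\alpha_n$ runs through $[1/5,4/5]$, $\epsilon(\tau)$ changes by a factor $4$, while $\epsilon(\tau+n)$ stays in $[\epsilon(n)/2,\epsilon(n)]$. So the values of $W_n(\tau)$ cover an interval of length at least $2\pi$. Choose $\alpha_n$ with $W_n(\tau)\equiv n\pi\pmod{2\pi}$. By (3.3),
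$$S^nz_n=(1+\epsilon(\tau+n))p.$$

Thus both $z_n$ and $u_n$ have the form $x_n-tp$ with $0<t\le s_n$. Each of the two inequalities in $C_n$ has a tolerance $\zeta\ge k_n-1$ and reads
$$\langle v,Jp\rangle\le1+s_n-\frac t2+\frac\zeta{2t}.$$
The right side is at least $1+t/2+\zeta/(2t)\ge1+\sqrt{k_n-1}$. By Lemma 2.2, $x_{n+1}=(1+s_{n+1})p$ with $\min\{s_n,\sqrt{k_n-1}\}\le s_{n+1}\le s_n$. By (3.2), (3.4) holds for $n+1$.

Therefore $\|x_n\|\ge1$ for all $n$, although $G=\{0\}$. ∎

The restriction on the dimension is necessary.

**Theorem 3.3.** *If $\dim E=1$, then (B1)–(B4) alone imply $x_n\to\Pi_Gx_0$.*

*Proof.* Let $(U,a_n)$ be $(T,x_n)$ or $(S,z_n)$, so that $a_n\to p$ and $U^na_n\to p$. We must show that $Up=p$. Identify $E$ with $\mathbb R$, and translate so that $0\in G$. Then $|U^mx|\le\sqrt{k_m}\,|x|$. The case $p=0$ is trivial, so by symmetry we may assume that $p>0$.

Letting $n\to\infty$ in $|U^na_n|\le\sqrt{k_{n-j}}\,|U^ja_n|$, we obtain $p\le|U^jp|\le\sqrt{k_j}\,p$. Let $I_\pm$ be the open intervals with centres $\pm p$ and radius $\delta<p/2$. Take $\delta$ so small that $U$ oscillates by less than $p$ on each $C\cap I_\pm$. For $j\le i\le n$,
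$$|U^{n+j}a_n|\big/\sqrt{k_{n+j-i}}\le|U^ia_n|\le\sqrt{k_i}\,|a_n|,$$
and $U^{n+j}a_n\to U^jp$ as $n\to\infty$. So for a sufficiently large fixed $j$ and all large $n$, the points $U^ia_n$ and $U^ip$ with $j\le i\le n$ all lie in $I_+\cup I_-$.

For large $n$ the two points with $i=j$ lie in the same interval. The intervals are more than $p$ apart, so by induction the same is true up to $i=n$. Hence $U^np\in I_+$ for all large $n$. Thus $U^np\to p$, and $Up=p$. ∎

In Hilbert spaces of infinite dimension, Theorem 3.1 is exact in all three sequences simultaneously.

**Theorem 3.4.** *Let $E$ be an infinite-dimensional Hilbert space and let $k$ be nonincreasing. Then (1.3) converges for $(L,M,k)$ if and only if*
$$\sum_n\frac1{L_n^2}=\infty\qquad\text{and}\qquad\sum_n\Big(\frac c{M_n^2}-(k_n-1)\Big)_+=\infty\quad\text{for every }c>0.\tag{3.5}$$
*If (3.5) is violated, there is a counterexample in which $\alpha_n=\beta_n=1/2$ for large $n$ and one of the two mappings is a linear isometry.*

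*Proof.* Sufficiency follows from Theorem 3.1, since $\mu(t)\ge t^2$, $\kappa_n=k_{n-1}-1$ and $M_n=O(M_{n-1})$.

For necessity put $\eta_n=\sqrt{k_n-1}$. If the first series converges (the *inner case*), put $\Lambda=L$, $\omega=0$ and $\lambda_n=L_n^{-2}$. Otherwise the second series converges for some $c$ (the *outer case*), and we put $\Lambda=M$, $\omega=1$ and $\lambda_n=(cM_n^{-2}-\eta_n^2)_+$.

(I) *The path.* Let $\sigma_n=\omega(\eta_n^2-\eta_{n+1}^2)^{1/2}$, and take $N$ so large that $\sum_{n\ge N}(2^{-n}+\sigma_n^2+\lambda_n)\le1$. Put $s_N=1$ and $s_n=(2^{-n}+\sigma_n^2+\lambda_n)^{1/2}$ for $n>N$. Then $s_n\ge\sigma_n$, and for some $c'>0$,
$$\epsilon_n:=\max\{s_n,\omega\eta_n/2\}\ge c'/\Lambda_n.$$

Write $E=E'\oplus E_0\oplus E_1\oplus\cdots$ orthogonally, with $E'$ infinite-dimensional and each $E_j$ isometric to $\ell_2$. Let $T_0$ be a linear isometry that is the identity on $E'$ and maps each $E_j$ onto $E_{j+1}$. Choose orthonormal vectors $e_0,e_N,e_{N+1},\ldots\in E'$ and $f_N,f_{N+1},\ldots\in E_0$. Define
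$$h_n=s_ne_n+\sigma_nf_n,\qquad p=e_0+12\sum_{j\ge N}s_je_j,\qquad x_n=p+\sum_{j\ge n}h_j\quad(n\ge N).$$
The norms $\|x_n\|$ are at least $1$, and they have a bound independent of $N$. Put $\xi_n=\eta_n^2\|x_n\|^2$. Let $\zeta_n=\xi_n$ in the inner case, and $\zeta_n=(1+k_n)\xi_n/2$ in the outer case. For $N$ large, $\eta_n^2\le\zeta_n\le1$ for all $n\ge N$.

(II) *The target points.* Let $\nu_n$ be the unit vector in the direction of $h_n$ if $\zeta_n\le\|h_n\|^2$, and in the direction of $h_N+\dots+h_n$ otherwise. Put
$$\gamma_n=\langle h_n,\nu_n\rangle,\qquad t_n=\gamma_n+\sqrt{\gamma_n^2+\zeta_n},\qquad w_n=x_n-2t_n\nu_n.$$
With $m_n=\max\{\|h_n\|,\sqrt{\zeta_n}\}$, we have $m_n\le t_n\le3m_n$ and $t_n\ge2\gamma_n$. Also $\langle x_n,h_j\rangle\ge12s_j^2\ge6\|h_j\|^2$ for all $j\ge N$, and $\|h_N\|\ge1$. So for both choices of $\nu_n$ we get $\langle x_n,\nu_n\rangle\ge6m_n\ge2t_n$. Therefore
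$$\|w_n\|^2\le\|x_n\|^2-4t_n^2.$$

Let $\tau_n=\sum_{j\ge n}\sigma_jf_j$, so that $\|\tau_n\|=\omega\eta_n$, and put
$$a_n=\tfrac12(x_n+T_0^nx_n)=x_n+\tfrac12(T_0^n\tau_n-\tau_n).$$
Then $\|a_n\|^2=\|x_n\|^2-\frac12\|\tau_n\|^2\ge\|w_n\|^2$. Both $a_n$ and $w_n$ tend to $p$.

(III) *Separation.* If $m>n$, comparison of the $e_n$-coordinates and of the $E_n$-components shows that $\|a_n-a_m\|$ and $\|a_n-w_m\|$ are at least $\epsilon_n$. If $m<n$, then $\langle a_n-w_m,\nu_m\rangle=2t_m-\gamma_m\ge t_m$. If $m=n$, then $\|a_n-w_n\|\ge2t_n-\eta_n\ge t_n$. Since $t_m\ge\epsilon_m$ and $\Lambda$ is nondecreasing, $\|a_n-w_m\|\ge c'/\Lambda_n$ in all cases.

All these points have $e_0$-coordinate $1$. Hence $\|a_n-w_m\|\le(1+\|w_m\|)\|a_n-\theta w_m\|$ for every real $\theta$. Thus (2.2) holds, and Lemma 2.7 gives a mapping $U$ with $U^na_n=w_n$.

(IV) *The iteration.* Take $(T,S)=(U,I)$ in the inner case and $(T,S)=(T_0,U)$ in the outer case. Start at $N$ from $x_0=x_N$, with $\alpha_n=\beta_n=1/2$ for $n\ge N$. We check by induction that (1.3) generates the path of step (I).

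At step $n$, the point $x_n-t_n\nu_n$ equals $z_n$ in the inner case and $u_n$ in the outer case. Since $t_n^2-\zeta_n=2t_n\gamma_n$, the corresponding inequality in $C_n$ is
$$\langle v-x_{n+1},\nu_n\rangle\le0.\tag{3.6}$$
Every $x_m$ with $m>n$ satisfies (3.6) with equality. It also satisfies the other inequality in $C_n$. In the inner case this is Remark 2.6(iii). In the outer case $z_n=a_n$, and
$$\|x_m-a_n\|^2-\|x_m-x_n\|^2=\tfrac12\|\tau_n\|^2-\langle\tau_n-\tau_m,\tau_n\rangle\le\xi_n.$$

Finally, $x_0-x_{n+1}=h_N+\dots+h_n$ is a nonnegative combination of $\nu_N,\dots,\nu_n$, by induction on $n$. Hence $x_{n+1}$ is the projection of $x_0$ onto $C_n$. So the algorithm converges to $p\ne0$, although $G=\{0\}$. ∎

We now turn to the inner mapping in general spaces. No infinite-dimensional space permits more growth than a Hilbert space, and some permit none.

**Theorem 3.5.** (a) *If $\dim E=\infty$ and $\sum L_n^{-2}<\infty$, then (1.3) fails for $(L,\mathbf1,k)$ for some $k$.*

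(b) *There is a uniformly smooth and strictly convex space $E_\star$ with the Kadec-Klee property, isomorphic to $\ell_2$, such that for every unbounded growth sequence $L$ the algorithm fails in $E_\star$ for $(L,\mathbf1,k)$ for some $k$.*

*Proof.* (I) *A criterion for failure.* Let $\dim E=\infty$, let $L$ be unbounded, and let $\|p\|=1$. Let $I_j=\{n:N_j\le n<N_{j+1}\}$, $j\ge1$, be consecutive nonempty blocks of integers. Suppose that there are points $b_n\in p+\ker Jp$, summable numbers $\delta_n\ge0$ and a constant $c>0$ such that
$$\begin{aligned}&\|b_n-p\|\le2^{-j}&&(n\in I_j),\\&\|2b_n-b_m\|\le\|b_n\|+\delta_n&&(n<m\text{ in the same block}),\\&\|b_n-b_m\|\ge c/L_n&&(n<m).\end{aligned}\tag{3.7}$$
We claim that (1.3) fails for $(L,\mathbf1,k)$ for some $k$.

By convexity, $2\langle b_n-b_m,Jb_n\rangle\le\|2b_n-b_m\|^2-\|b_n\|^2$. Let $d_n$ be a sufficiently large fixed multiple of $\delta_n$, with a sufficiently large fixed multiple of $2^{-j}$ added at $n=N_{j+1}$. Then $\sum d_n<\infty$ and
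$$\langle b_n-b_m,Jb_n\rangle\le\sum_{i=n}^md_i\quad(n<m).$$
Put
$$\rho_n=1+L_n^{-1}+\sum_{i\ge n}(d_i+d_{i+1}),\qquad a_n=\rho_nb_n.$$
Let $R$ bound all $\rho_n$ and $\|b_n\|$, and put $\lambda=R^3+R^2+2$ and $x_0=\lambda p$. For $n<m$ we have $a_n-a_m=(\rho_n-\rho_m)b_n+\rho_m(b_n-b_m)$ and $\rho_n-\rho_m\ge\sum_{i=n}^md_i$. Hence
$$\langle a_n-a_m,Jx_0-Ja_n\rangle\ge(\lambda-R^3-R^2)(\rho_n-\rho_m)\ge0.\tag{3.8}$$
Moreover $a_n\to p$ and $\langle a_n,Jp\rangle=\rho_n\ge1+1/L_n$. Since $b_n=a_n/\langle a_n,Jp\rangle$, we also have $\|a_n-a_m\|\ge c'/L_n$ for $n<m$, with some $c'>0$.

For $x,x'\in E$, $0\le\alpha<1$ and $t>0$, put
$$w=J^{-1}\big(Jx-t(Jx_0-Jx')\big),\qquad z=J^{-1}(\alpha Jx+(1-\alpha)Jw).$$
Call $(x,x',\alpha,t)$ *good* if
$$0<\|w\|<\|x\|,\qquad\langle w,Jp\rangle<1,\qquad\phi(x',z)>\phi(x',x).$$
This is an open condition on $(x,x')$. The quadruple $(p,p,\frac12,t)$ is good for all small $t$. The quadruple $(x_0,p,0,t_*)$ is good for $t_*=(2\lambda-1)/(\lambda-1)$, since then $w=z=-(\lambda-1)p$.

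A diagonal choice now gives $N$ and $t_n\to0$ with the following property. After redefining $a_N=x_0$ and putting $\alpha_N=0$ and $\alpha_n=1/2$ for $n>N$, the quadruple $(a_n,a_{n+1},\alpha_n,t_n)$ is good for every $n\ge N$. Let $w_n$ and $z_n$ be the associated points. Both sequences tend to $p$.

The segments $[0,w_m]$ lie in $\{v:\langle v,Jp\rangle<1\}$, so (2.2) holds with $\Lambda=L$. Let $T$ be the mapping given by Lemma 2.7, and let $S=I$. Put $k_n=1$ for $n<N$, and for $n\ge N$ put
$$\xi_n=\phi(a_{n+1},z_n)-\phi(a_{n+1},a_n),\qquad k_n=1+\xi_n/\|a_n\|^2.$$
Then $k_n\ge1$ and $k_n\to1$. Start at $N$, with $\beta_n=1/2$ for $n\ge N$.

Suppose that $x_n=a_n$. The function $v\mapsto\phi(v,z_n)-\phi(v,a_n)-\xi_n$ is affine and vanishes at $a_{n+1}$, and its linear part is $2(1-\alpha_n)t_n(Jx_0-Ja_{n+1})$. By Remark 2.6(iii),
$$C_n=C_{n-1}\cap\{v:\langle v-a_{n+1},Jx_0-Ja_{n+1}\rangle\le0\}.$$
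By induction and (3.8), $a_{n+1}\in C_n$, and Lemma 2.2 gives $x_{n+1}=a_{n+1}$. Thus $x_n\to p\notin G=\{0\}$, which proves the claim.

(II) *Proof of* (a). Fix a unit vector $p$, and put $\epsilon_n=1/L_n$ and $\varrho_j=6^{-j}$. Choose increasing $N_j$ with $\sum_{n\ge N_j}\epsilon_n^2\le\varrho_j^2$. For $n\in I_j$ put $R_n=(\varrho_j^2+\epsilon_n^2)^{1/2}$.

For each $j$, apply Lemma 2.8 in $\ker Jp$ to the functions $v\mapsto\|p+R_nv\|$, $n\in I_j$, with $d=|I_j|+1$ and $\theta=\varrho_j/|I_j|$. Take an orthonormal basis $\{v^{(j)}\}\cup\{v_n:n\in I_j\}$ of the resulting subspace, and put
$$b_n=p+\varrho_jv^{(j)}+\epsilon_nv_n.$$
Then $\varrho_j\le\|b_n-p\|\le3\varrho_j$. This gives the first line of (3.7), and also the third line for different blocks, with $c=1/2$. Within a block, $\|b_n-b_m\|\ge\epsilon_n$.

For $n<m$ in $I_j$, the Euclidean norm of $b_n-p$ is $R_n$, and that of $2b_n-b_m-p$ lies between $R_n$ and $R_n+2\epsilon_n^2/\varrho_j$. So the second line of (3.7) holds with $\delta_n=4\epsilon_n^2/\varrho_j+\varrho_j/|I_j|$. These numbers have sum at most $5\varrho_j$ over $I_j$, so step (I) applies.

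(III) *Proof of* (b). Split an orthonormal basis of $\ell_2$ into sequences $\{e_i\}_{i\ge1}$ and $\{f_n\}_{n\ge1}$. Define a linear operator by $De_i=e_i/i$ and $Df_n=f_n$. Let $X$ be $\ell_2$ with the norm whose dual norm is
$$\|g\|_*=\|g\|_2+\|Dg\|_2,$$
and let $E_\star=\mathbb R\oplus_2X$.

The norm $\|\cdot\|_*$ is uniformly convex, being the sum of a Hilbert norm and a seminorm dominated by it. It is Fréchet differentiable away from $0$, because $D$ is injective. The dual of $E_\star$ inherits both properties. By Šmulian's criteria [11], $E_\star$ is uniformly smooth and strictly convex and has the Kadec-Klee property.

The unit ball of $X$ contains $e_i+Dv$ whenever $\|v\|_2\le1$. Testing against $e_i$ shows that $\|e_i+f_n/3\|_X\ge1-1/i$. Choose increasing $N_j$ with $L_{N_j}\ge2^j$, and integers $i_j\ge2^j|I_j|$. Put
$$p=(1,0),\qquad b_n=\big(1,\,2^{-j}(e_{i_j}+f_n/3)\big)\quad(n\in I_j).$$
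The first line of (3.7) is clear. Since $\|(2f_n-f_m)/3\|_2\le1$, the second line holds with $\delta_n=1/i_j$, and these numbers are summable. Testing against $f_n$ gives $\|b_n-b_m\|\ge2^{-j}/6\ge1/(6L_n)$ for $n\in I_j$ and $m>n$. Step (I) applies again. ∎

**Remark 3.6.** The results above relate to [1] as follows.

(a) The case $L=M=\mathbf1$ of Theorem 3.1 is the main theorem of [1]. Theorems 3.2 and 3.5(b) show that in $E_\star$ neither of its two uniform Lipschitz hypotheses can be replaced by any unbounded growth bound.

(b) The counterexamples use quasi-ϕ-nonexpansive mappings, for which smaller constants $k_n$ would also be valid. In Theorem 3.4 one can make $k$ the smallest valid sequence. On $\ell_2$, take a weighted shift in the spirit of Goebel and Kirk [17], namely $Ve_0=\sqrt{k_1}\,e_1$ and $Ve_n=\sqrt{k_{n+1}/k_n}\,e_{n+1}$ for $n\ge1$. Then $\|V^n\|^2=k_n$ and $F(V)=\{0\}$. Replacing $S,T$ by $S\oplus V,T\oplus V$ leaves the iteration from $(x_0,0)$ unchanged.

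(c) We do not determine the exact growth allowed for the inner mapping in every space. In particular, Theorem 3.5 does not cover finite dimensions.

We close with three consequences. The first answers the question about the order of the mappings.

**Corollary 3.7.** *Let $E$ also be uniformly convex, with $\dim E\ge2$. There are Lipschitz quasi-ϕ-nonexpansive mappings $S,T:E\to E$ with $F(S)\cap F(T)=\{0\}$ and the following property, for $\Theta=0$, $A=0$ and $\psi=0$. For some $x_0$, some $k$ and some parameters satisfying (B3), the sequence (1.3) converges to a nonzero point. After $S$ and $T$ are interchanged, it converges to $0$ for every $x_0$, every $k$ and all parameters satisfying (B3).*

*Proof.* Let $N_1=1$ and $N_{j+1}\ge2N_j+1/\mu(j^{-2})$, and put $M_n=j$ for $N_j\le n<N_{j+1}$. This is an unbounded growth sequence with $\sum\mu(c/M_n)=\infty$ for every $c\in(0,1)$. Take the pair given by Theorem 3.2(a), and apply Theorem 3.1 to the interchanged pair. ∎

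In that example $S^np=(-1)^np$, while Lemma 2.5 gives $z_n\to p$ and $S^nz_n\to p$. So $S$ is not asymptotically regular, and its iterates are not equicontinuous at $p$. Thus the convergence obtained when $S$ is the inner mapping does not follow from theorems that assume uniform Lipschitz continuity, equicontinuity of the iterates or asymptotic regularity.

**Corollary 3.8.** *Let $E$ also be 2-uniformly convex, with $\dim E\ge2$. Let $M$ be a growth sequence, and suppose that $M_n/\sqrt n$ and $k_n$ are nonincreasing. Then (1.3) converges for $(\mathbf1,M,k)$ if and only if*
$$\liminf_{n\to\infty}M_n^2(k_n-1)=0.$$

*Proof.* Necessity is Theorem 3.2(b). Conversely, fix $c\in(0,1)$. There are infinitely many $n$ with $16M_n^2(k_n-1)\le c_0c^2$. For such $n$ and $n<m\le2n$, we have $M_m^2\le2M_n^2$ and $\kappa_m\le k_n-1$. Therefore
$$\sum_{n<m\le2n}\big(\mu(c/M_m)-4\kappa_m\big)_+\ge\frac{c_0c^2n}{4M_n^2}\ge\frac{c_0c^2}{4M_1^2}.$$
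So the series in Theorem 3.1(ii) diverges. ∎

**Corollary 3.9.** *Let $E$ also be 2-uniformly convex and infinite-dimensional. Then (1.3) converges for $(L,M,k)$ for every $k$ if and only if $\sum L_n^{-2}=\infty$ and $M$ is bounded.*

*Proof.* Combine Theorems 3.1, 3.2(a) and 3.5(a). ∎
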